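\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Ltr}{\mathcal{L}_{\mathrm{train}}}
\newcommand{\LT}{\mathcal{L}_{\mathcal{T}}}
\newcommand{\ttr}{\theta^*_{\mathrm{train}}}
\newcommand{\tL}{\theta^*_{\mathcal{L}}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Same Closeness, Sharper Guarantees:\\ Optimal Downstream Generalization Bounds for Common Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
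\maketitle

\begin{abstract}
A model pretrained on several data sources should transfer well when the minimizers of those sources lie close together. Chen et al.\ (2026) made this quantitative. For $K$ i.i.d.\ tasks whose minimizers have variance $\sigma^2$, they bound the downstream generalization gap by $O(\kappa^4)\,\lmax\sigma^2/K$, where $\lmax$ bounds the curvature and $\kappa$ is a local condition number. We ask how large the gap can really be. Under the same hypotheses, we replace their factor by $((\kappa+1)/2)^3$ and prove that this is \emph{exactly optimal for every $\kappa$ and every $K$}. When the curvature bounds hold on a whole convex basin, we show that the worst-case gap has order $\lmax\sigma^2(\kappa/K+\min\{\kappa,\kappa^2/K^2\})$ for all $K\ge2$, and we find the leading constants for $K\ll\sqrt\kappa$ and $K\gg\kappa$. The matching lower bounds use quadratic tasks. They show that the familiar rate $\kappa/K$ can underestimate the gap by a factor of order $\sqrt\kappa$.
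\end{abstract}

\section{Introduction}

Language models are pretrained on a mixture of sources and then used on tasks outside that mixture. Training sees only the average $\Ltr=\frac1K\sum_{k=1}^K\cL_k$ of the source losses, and two solutions with equal training loss may transfer very differently. Chen et al.~\cite{nexus} explain this through \textbf{closeness}, the variance $\sigma^2$ of the task-specific minimizers, and design the Nexus optimizer to reduce it. Their general guarantee \cite[Theorem~2.2]{nexus} assumes curvature between $\lmin$ and $\lmax$ along certain segments. With $\kappa=\lmax/\lmin$, it bounds the expected excess of downstream loss over pretraining loss by
\begin{equation}\label{eq:old}
\frac{\kappa(\kappa+1)}{2}\Big(1+\frac{(\kappa-1)^2}{4}\Big)\frac{\lmax\sigma^2}{K}.
\end{equation}

This is exact for $\kappa=1$, but it grows like $\kappa^4$, and loss landscapes are seldom well conditioned. We therefore study the following question: \emph{Given the closeness, the curvature and the number of sources, what is the largest possible downstream gap?} We consider two kinds of landscape. Under \textbf{Segment Curvature}, the setting of \cite{nexus}, the Hessians are controlled only on segments that start at the population minimizer. Under \textbf{Basin Curvature}, they are controlled on a convex set that contains the minimizers.

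For Segment Curvature we answer the question exactly. The best factor in front of $\lmax\sigma^2/K$ is $((\kappa+1)/2)^3$ (Theorem~\ref{thm:segment}). It is strictly smaller than the factor in \eqref{eq:old} for every $\kappa>1$.

For Basin Curvature, we first bound the gap by the inner product of two training gradients (Theorem~\ref{thm:gradient}). We then determine the worst-case gap up to an absolute constant (Theorem~\ref{thm:basin}). It stays at order $\kappa\lmax\sigma^2$ until $K\approx\sqrt\kappa$, decays like $1/K^2$ until $K\approx\kappa$, and decays like $1/K$ afterwards. Stability theory and asymptotic expansions already describe the last regime \cite{lei,ballas}. Our main contribution here is a family of quadratic tasks showing that the first two regimes occur.

\section{Closeness: The Exact Dependence on Curvature}

\subsection{Problem Formulation}

Let $\cL_1,\dots,\cL_K$ and the downstream loss $\LT$ be independent draws from a distribution $\mathcal P$ of functions on $\R^d$. Let $\ttr$ be a stationary local minimizer of $\Ltr$. Each task $\cL$ has a distinguished minimizer $\tL$, specified in the assumptions below. Put
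\[
\Gap=\E[\LT(\ttr)]-\E[\Ltr(\ttr)],\qquad \mu=\E[\tL],\qquad \sigma^2=\E\|\tL-\mu\|^2 .
\]
As in \cite{nexus}, minimizers are selected measurably, $\sigma^2$ is finite, and the expected losses at the minimizers are finite.

\begin{assumption}[Segment Curvature, as in {\cite[Theorem~2.2]{nexus}}]\label{as:segment}
The point $\theta^*$ is a local minimizer of $\E[\cL]$ with $\E[\nabla\cL(\theta^*)]=0$, and $\tL$ is a local minimizer of $\cL$ nearest to $\theta^*$. Let $V$ be the span of all displacements $\theta^*-\tL$. The losses are twice continuously differentiable along the following segments, and almost surely:
\begin{itemize}
\item[(S1)] On $[\tL,\theta^*]$, we have $\|\nabla^2\cL\|\le\lmax$ and $u^\top\nabla^2\cL\,u\ge\lmin>0$ for all unit $u\in V$.
\item[(S2)] On $[\theta^*,\ttr]$, every task satisfies $\|\nabla^2\cL\|\le\lmax$. If $\ttr\ne\theta^*$, it also satisfies $u^\top\nabla^2\cL\,u\ge\lmin$ for the unit direction $u$ of this segment.
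\end{itemize}
\end{assumption}

\subsection{The Optimal Factor Is Cubic}

\begin{theorem}[Sharp Generalization of Closeness, Proof in Appendix~\ref{app:segment}]\label{thm:segment}
Under Assumption~\ref{as:segment},
\begin{equation}\label{eq:cubic}
\Gap\le\Big(\frac{\kappa+1}{2}\Big)^{3}\,\frac{\lmax\sigma^2}{K}.
\end{equation}
If in addition $\nabla^2\cL\succeq0$ on $[\tL,\theta^*]$, then
\begin{equation}\label{eq:square}
\Gap\le\frac{\kappa(\kappa+1)}{2}\,\frac{\lmax\sigma^2}{K}.
\end{equation}
For every $K\ge1$ and all $0<\lmin\le\lmax$, each factor is the smallest one valid in all dimensions. This remains true for finitely supported distributions of $C^\infty$ losses.
\end{theorem}

The factor in \eqref{eq:cubic} is that of \eqref{eq:old} with $(\kappa-1)^2/4$ replaced by $(\kappa-1)^2/(4\kappa)$. At $\kappa=100$ the bound is about $96$ times smaller.

\paragraph{Intuitive Understanding.} The task gradients cancel at $\theta^*$. This forces $\theta^*$ to lie within $\sqrt\kappa\,\sigma/2$ of $\mu$, whereas the proof of \eqref{eq:old} allows a distance of $(\kappa-1)\sigma/2$. Our examples show that all the remaining inequalities can be tight together. The gradients have components outside $V$ that cancel in the population but not in the sample. Along the resulting displacement, the sampled tasks are flat and the unseen tasks are sharp.

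\section{Convex Basins: Optimal Rates via Gradient Similarity}

The examples for Theorem~\ref{thm:segment} are nonconvex away from the segments. We now ask what closeness guarantees on a convex basin. This setting includes all quadratic tasks whose Hessians have spectrum in $[\lmin,\lmax]$.

\begin{assumption}[Basin Curvature]\label{as:basin}
There is a fixed convex set $\mathcal B$ such that, almost surely, $\cL$ is $C^2$ near $\mathcal B$ and $0\prec\lmin I\preceq\nabla^2\cL\preceq\lmax I$ on $\mathcal B$. Almost surely, both $\cL$ and $\Ltr$ have a stationary point in $\mathcal B$. These points are unique, and we take them as $\tL$ and $\ttr$.
\end{assumption}

\subsection{Gradient Similarity Upper Bounds the Gap}

Chen et al.\ use gradient inner products to bound closeness \cite[Theorem~3.1]{nexus}. On a basin, these inner products control the gap directly.

\begin{theorem}[Gradient Similarity Controls Generalization, Proof in Appendix~\ref{app:gradient}]\label{thm:gradient}
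Let Assumption~\ref{as:basin} hold with $K\ge2$, and put $\Lambda=-\E\ip{\nabla\cL_1(\ttr)}{\nabla\cL_2(\ttr)}$. Then
\begin{equation}\label{eq:gradient}
\Gap\le\Big(1+\frac{\kappa-1}{K}\Big)\frac{\Lambda}{\lmin}
\le\kappa\Big(1+\frac{\kappa-1}{K}\Big)\frac{\lmax\sigma^2}{K}.
\end{equation}
\end{theorem}

No relation between $K$ and $\kappa$ is required. For isotropic quadratics with a common curvature, $\kappa=1$ and $\Gap=\lmax\sigma^2/K$ \cite[Theorem~2.1]{nexus}, so both inequalities are equalities.

\subsection{The Worst-Case Gap Has Three Regimes}

Let $\Gamma(\kappa,K)$ be the supremum of $\Gap/(\lmax\sigma^2)$ over all dimensions and all distributions that satisfy Assumption~\ref{as:basin} with $\sigma>0$ and $\lmax/\lmin=\kappa$.

\begin{theorem}[Optimal Rates on a Basin, Proof in Appendix~\ref{app:basin}]\label{thm:basin}
There is an absolute constant $c_0>0$ such that, for all $\kappa\ge1$ and $K\ge2$,
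\begin{equation}\label{eq:law}
c_0\,\Phi\le\Gamma(\kappa,K)\le\frac98\,\Phi,
\qquad\text{where}\quad \Phi=\frac{\kappa}{K}+\min\Big\{\kappa,\frac{\kappa^2}{K^2}\Big\}.
\end{equation}
Moreover, with $h=\kappa/(K+\kappa-1)$,
\begin{equation}\label{eq:many}
h-\frac{h^2}{2}\le\Gamma(\kappa,K)\le\frac{\kappa(K+\kappa-1)}{K^2},
\end{equation}
and whenever $26K\le\sqrt{\kappa-1}$,
\begin{equation}\label{eq:few}
\frac{(K-1)(\kappa-1)}{8K}\Big(1-\frac{13K}{\sqrt{\kappa-1}}\Big)\le\Gamma(\kappa,K)\le\frac{(K-1)\kappa}{8K}+\sqrt\kappa .
\end{equation}
All lower bounds hold already for finitely supported distributions of quadratic losses.
\end{theorem}

\begin{table}[h]
\centering
\caption{\textbf{Worst-case gap}, in units of $\lmax\sigma^2$.}
\medskip
\begin{tabular}{lll}
\toprule
Setting & Gap & Status\\
\midrule
Segments, Chen et al.~\cite{nexus} & $O(\kappa^4/K)$ & upper bound\\
Segments & $(\kappa+1)^3/(8K)$ & exact\\
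Segments, $\nabla^2\cL\succeq0$ in (S1) & $\kappa(\kappa+1)/(2K)$ & exact\\
\midrule
Basin, $2\le K\ll\sqrt\kappa$ & $(K-1)\kappa/(8K)$ & exact up to $1+o(1)$\\
Basin, $\sqrt\kappa\lesssim K\lesssim\kappa$ & $\kappa^2/K^2$ & exact order\\
Basin, $K\gg\kappa$ & $\kappa/K$ & exact up to $1+o(1)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Intuitive Understanding.} The hard instance is a \emph{ladder} with one coordinate for each set of at most $\ell$ tasks. Task $i$ pulls on the coordinate $\{i\}$, and it ties each coordinate $B$ to the coordinate $B\cup\{i\}$. During pretraining, the ties pass the pull to larger and larger subsets of the sample. The parameter can move far at little cost because it nearly respects the ties of every sampled task. For an unseen task $j$, all coordinates $B\cup\{j\}$ stay at zero, so its ties are violated on every level. A ladder of height $\ell$ gives a gap of order at least $\ell^2$, and it can be sustained while $\ell\lesssim\min\{K,\kappa/K\}$.

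\section{Discussions}

\textbf{The best $1/K$ bound on a basin has exponent $3/2$.} We have $K\Phi\le2\kappa^{3/2}$ for all $K$, and $K\Phi\ge\kappa^{3/2}/3$ at $K=\lceil\sqrt\kappa\rceil+1$. Hence the smallest $C(\kappa)$ such that $\Gap\le C(\kappa)\lmax\sigma^2/K$ for all $K\ge2$ has order $\kappa^{3/2}$, both for convex basins and for quadratics.

\textbf{The asymptotic formula can be far too optimistic.} Let $\bar H$ be the mean Hessian and $\Sigma_g$ the gradient covariance at the population minimizer. Large-$K$ expansions measure the effect of task disagreement by $\operatorname{tr}(\bar H^{-1}\Sigma_g)/K$ \cite{ballas}. For quadratic tasks, Lemma~\ref{lem:balance}(i) bounds this quantity by $\kappa\lmax\sigma^2/K$. By Theorem~\ref{thm:basin}, the true gap at $K\approx\sqrt\kappa$ can be larger by a factor of order $\sqrt\kappa$, although all third derivatives vanish.

\textbf{The gradient bound has the right order.} For $K\ge\sqrt\kappa$, the right side of \eqref{eq:gradient} is at most $\Phi\lmax\sigma^2$. By \eqref{eq:law}, the coefficient of $\Lambda/\lmin$ in \eqref{eq:gradient} is therefore optimal up to an absolute constant in this range.

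\section{Conclusion and Limitation}

We determined the optimal constant in the generalization theorem of Chen et al., and the optimal rate on convex basins for every number of sources $K\ge2$. In both settings the worst-case gap is proportional to closeness, with a much milder dependence on $\kappa$ than \eqref{eq:old}.

\textbf{Limitations.} For $\sqrt\kappa\lesssim K\lesssim\kappa$ we find the order of $\Gamma$ but not its leading constant, and our $c_0$ is very small. The lower bounds use high dimension, and those of Theorem~\ref{thm:segment} use rapidly varying Hessians. Better bounds may hold when either is restricted. Our results concern the link between closeness and generalization, and do not address the dynamics of the Nexus optimizer.

\appendix

\section{Preliminaries}

\subsection{Related Work}

\textbf{Closeness and Gradient Alignment.} The closest work is \cite{nexus}, from which we take the model and the reduction of the gap to a gradient variance (Step~2 of Appendix~\ref{app:upper}). It gives no lower bound for $\kappa>1$. Ballas and Diou~\cite{ballas} expand the excess risk over $K$ i.i.d.\ tasks, with leading term $\operatorname{tr}(\bar H^{-1}\Sigma_g)/(2K)$ and remainder $O(K^{-3/2})$. Our bounds are non-asymptotic and two-sided.

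\textbf{Algorithmic Stability.} Theorem~\ref{thm:gradient} refines the standard replace-one argument \cite{bousquet,ssss}, using the projections of Efron and Stein~\cite{efron} to lose nothing at $\kappa=1$. For smooth nonnegative convex losses with a strongly convex average, Lei and Ying \cite[Proposition~D.6]{lei} bound the gap by $O(\kappa/K)$ times the test loss. This gives the order $\kappa/K$ once $K\gtrsim\kappa$. Squared factors analogous to $(1+\kappa/K)^2$ appear in leave-one-out upper bounds for kernel and ridge regression \cite{zhang,mourtada}, so the shape of our upper bound has precedents. We know of no earlier lower bound showing that the term $\kappa^2/K^2$ is necessary for smooth strongly convex losses. Our Hessians are high-rank perturbations of $\lmin I$, so we make no claim about ridge regression with scalar responses.

\textbf{Lower Bounds for Empirical Minimizers.} The idea of directions that are cheap on the sample and costly on fresh data comes from stochastic convex optimization \cite{ssss,feldman,burla}. Finite-sample suboptimality is also known for constrained least squares \cite{vz}, and when only the population loss is strongly convex \cite{jiang}. These results are not stated in terms of closeness and do not give \eqref{eq:law}.

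\textbf{Minimizers of Sums.} For smooth strongly convex functions with minimizers in a unit ball, the minimizer of the sum lies within distance $O(\sqrt\kappa)$ of the ball \cite{hendrickx,zamani}. Lemma~\ref{lem:balance}(ii) is a mean-square version of this fact and rests on the classical Kantorovich argument.

\subsection{Notations and a Force Balance Lemma}

In the proofs, $a=\lmin$ and $b=\lmax$. Norms are Euclidean or spectral, $[N]=\{1,\dots,N\}$, and $\Var z=\E\|z-\E z\|^2$. Other symbols are local to the subsection that defines them.

\begin{lemma}[Force Balance]\label{lem:balance}
Let $z$ be a square-integrable random vector and $A$ a bounded random symmetric matrix, possibly dependent, with $\E[Az]=0$.
\begin{itemize}
\item[(i)] If $0\preceq A\preceq bI$, then $\E\|Az\|^2\le b^2\Var z$.
\item[(ii)] If $aI\preceq A\preceq bI$, then $\E\|z\|^2\le\frac{(\kappa+1)^2}{4\kappa}\Var z$. Equivalently, $\|\E z\|^2\le\frac{(\kappa-1)^2}{4\kappa}\Var z$.
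\end{itemize}
\end{lemma}

\begin{proof}
Put $G^2=\E\|Az\|^2$ and $s^2=\Var z$. Since $\E[Az]=0$, we have $\E\ip{Az}{z}=\E\ip{Az}{z-\E z}\le Gs$. In case (i), $A^2\preceq bA$ gives $G^2\le bGs$. In case (ii), $(bI-A)(A-aI)\succeq0$ gives
\[
ab\,\E\|z\|^2\le(a+b)Gs-G^2\le\frac{(a+b)^2}{4}s^2. \qedhere
\]
\end{proof}

\section{Proofs of Main Theorems}

\subsection{Proof of Theorem~\ref{thm:segment}}\label{app:segment}

\subsubsection{The Upper Bounds}\label{app:upper}

\paragraph{Step 1: From Closeness to Gradient Variance.}
Let $z=\theta^*-\tL\in V$, and let $H$ be the average of $\nabla^2\cL$ over $[\tL,\theta^*]$. Then $g:=\nabla\cL(\theta^*)=Hz$, with $\|H\|\le b$, $\E g=0$ and $\Var z=\sigma^2$. Let $\Pi$ be the orthogonal projection onto $V$. By (S1), the symmetric operator $A=\Pi H|_V$ on $V$ satisfies $aI\preceq A\preceq bI$. Also $\E[Az]=\Pi\,\E g=0$. Lemma~\ref{lem:balance}(ii) gives
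\begin{equation}\label{eq:gradvar}
\E\|g\|^2\le b^2\,\E\|z\|^2\le\frac{(\kappa+1)^2}{4\kappa}\,b^2\sigma^2 .
\end{equation}
If $H\succeq0$, Lemma~\ref{lem:balance}(i) applied to $H$ gives instead $\E\|g\|^2\le b^2\sigma^2$.

\paragraph{Step 2: From Gradient Variance to the Gap.}
This step follows \cite{nexus}. Put $\Delta=\ttr-\theta^*$ and $\bar g=\nabla\Ltr(\theta^*)$. Stationarity and (S2) give $a\|\Delta\|^2\le-\ip{\bar g}{\Delta}$, so $\|\Delta\|\le\|\bar g\|/a$. Taylor's formula on the same segment gives
\begin{align*}
\Ltr(\theta^*)-\Ltr(\ttr)&\le-\ip{\bar g}{\Delta}-\frac a2\|\Delta\|^2\le\frac{\|\bar g\|^2}{2a},\\
\E_{\mathcal T}\big[\LT(\ttr)-\LT(\theta^*)\big]&\le\frac b2\|\Delta\|^2\le\frac{\kappa\|\bar g\|^2}{2a}.
\end{align*}
Add these and take expectations. Since $\E\Ltr(\theta^*)=\E\LT(\theta^*)$ and $\E\|\bar g\|^2=\E\|g\|^2/K$, we obtain $\Gap\le\frac{\kappa+1}{2aK}\E\|g\|^2$. Step~1 now yields \eqref{eq:cubic} and \eqref{eq:square}.

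\subsubsection{Optimality}

If $\kappa=1$, the equally likely losses $\frac a2(\theta\pm1)^2$ have $\sigma^2=1$ and $\Gap=a/K$. So let $a<b$. Fix numbers $a<\alpha<\beta<\gamma<b$ with $2\beta-\gamma\ge\alpha$, and an integer $N>2K$.

\paragraph{Step 1: Minimizers and Gradients.}
Take an orthogonal decomposition $\R^n=\R e\oplus W_+\oplus W_-$ with $\|e\|=1$ and $\dim W_\pm=N-1$. Let $v_{s,1},\dots,v_{s,N}$ be the unit vertices of a regular simplex centered at the origin of $W_s$. Thus $\sum_i n_iv_{s,i}=0$ exactly when all $n_i$ are equal.

Tasks are indexed by $t=(s,i)$, where $s=\pm1$ and $i$ is uniform on $[N]$ and independent of $s$. Task $t$ will have minimizer $x_t=se$ and gradient $g_t=-H_tx_t$ at $\theta^*=0$. We use two choices of $H_t$.
\begin{itemize}
\item \emph{For \eqref{eq:cubic}.} Let $\Pr(s=1)=\beta/(\alpha+\beta)$, $A_+=\alpha$, $A_-=\beta$, $w_s=(\gamma^2-A_s^2)^{1/2}$, and
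\[
H_t=A_s(ee^\top-v_tv_t^\top)+w_s(ev_t^\top+v_te^\top).
\]
Here $\Var x_t=4\alpha\beta/(\alpha+\beta)^2$.
\item \emph{For \eqref{eq:square}.} Let $\Pr(s=1)=1/2$, $A_\pm=\beta$, $w_\pm=\gamma-\beta$, and
\[
H_t=\beta I+w_s(ev_t^\top+v_te^\top).
\]
Here $\Var x_t=1$ and $H_t\succeq\alpha I$.
\end{itemize}
In both cases $\|H_t\|=\gamma$, $e^\top H_te\ge\alpha$, and $g_t=-s(A_se+w_sv_t)$ with $w_s>0$. We have $\E g_t=0$, and all the $g_t$ have a common norm $G\in[\beta,\gamma]$.

For a multiset $S$ of $K$ tasks, put $\theta_S=-\frac1{\alpha K}\sum_{t\in S}g_t$. We claim that $e$, $-e$ and the points $\theta_S$ lie on pairwise distinct open rays from the origin. Let $n_{s,i}$ be the multiplicities in $S$. The component of $\theta_S$ in $W_s$ is $\frac{sw_s}{\alpha K}\sum_in_{s,i}v_{s,i}$. As $N>K$, these two components cannot both vanish, so $\theta_S\notin\R e$. If $\theta_S=\rho\,\theta_{S'}$, then $n_{s,i}-\rho\,n'_{s,i}$ is constant in $i$ for each $s$. The constant is zero because $N>2K$. Summing over all tasks gives $\rho=1$, and hence $S=S'$.

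\paragraph{Step 2: Prescribing the Hessians on the Rays.}
For each of these finitely many rays $R$, choose a smooth function $\varphi_R$ on $\R^n\setminus\{0\}$ that is homogeneous of degree zero, equals $1$ near $R$, and vanishes near the other rays. Put
\[
M_{t,R}=\begin{cases}
H_t&\text{if }x_t\in R,\\
\gamma I&\text{if }\theta_S\in R\text{ and }t\notin S,\\
\alpha I&\text{otherwise.}
\end{cases}
\]
Choose $r\in(0,1/2)$ smaller than every $\|\theta_S\|$ and smaller than the distance from $\pm e$ to every segment $[0,\theta_S]$.

We use a standard logarithmic cutoff. Fix a smooth $\zeta:\R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. For $\eta\in(0,1)$, let $\chi(\theta)=\zeta(\eta\log(\|\theta\|/r))$ and $\chi(0)=0$. Then $\chi$ is smooth, vanishes near $0$, and equals $1$ for $\|\theta\|\ge r$. It satisfies $\|\nabla\chi\|=O(\eta/\|\theta\|)$ and $\|\nabla^2\chi\|=O(\eta/\|\theta\|^2)$. So for symmetric $M$, uniformly in $\theta$,
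\begin{equation}\label{eq:cutoff}
\nabla^2\big(\tfrac12\chi(\theta)\,\theta^\top M\theta\big)=\chi(\theta)M+O(\eta\|M\|).
\end{equation}
Define the smooth function
\begin{align*}
f_t(\theta)={}&\ip{g_t}{\theta}+\frac\alpha2\|\theta\|^2+\frac{\chi(\theta)}2\sum_R\varphi_R(\theta)\,\theta^\top(M_{t,R}-\alpha I)\theta\\
&+\frac{1-\chi(\theta-x_t)}2\,(\theta-x_t)^\top(\alpha I-H_t)(\theta-x_t).
\end{align*}
By the choice of $r$ and the identity $g_t=-H_tx_t$,
\begin{equation}\label{eq:local}
f_t(\theta)=\begin{cases}
\ip{g_t}{\theta}+\frac\alpha2\|\theta\|^2&\text{near }0,\text{ and near }\theta_S\text{ if }t\in S,\\
\ip{g_t}{\theta}+\frac\gamma2\|\theta\|^2&\text{near }\theta_S\text{ if }t\notin S,\\
\text{const}+\frac\alpha2\|\theta-x_t\|^2&\text{near }x_t.
\end{cases}
\end{equation}
At every point, at least one of $\chi(\theta)$ and $\chi(\theta-x_t)$ equals $1$. By \eqref{eq:cutoff}, on $[0,x_t]$ the Hessian of $f_t$ is therefore within $O(\eta b)$ of a convex combination of $\alpha I$ and $H_t$. On each $[0,\theta_S]$ it is within $O(\eta b)$ of a convex combination of $\alpha I$ and $\gamma I$. Since $a<\alpha$ and $\gamma<b$, we may fix $\eta$ so small that
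\begin{equation}\label{eq:hess}
\begin{gathered}
\|\nabla^2f_t\|\le b\quad\text{and}\quad e^\top\nabla^2f_t\,e\ge a\qquad\text{on }[0,x_t],\\
aI\preceq\nabla^2f_t\preceq bI\qquad\text{on every }[0,\theta_S].
\end{gathered}
\end{equation}
For the second choice of $H_t$, we may also require $\nabla^2f_t\succeq aI$ on $[0,x_t]$.

\paragraph{Step 3: Removing Unwanted Local Minimizers.}
Assumption~\ref{as:segment} refers to the \emph{nearest} local minimizer, and the gluing may have created new ones. We remove them with one extra coordinate.

Let $Z_t$ be the union of $[0,x_t]$ and all the points $\theta_S$. By \eqref{eq:hess}, $x_t$ is the only critical point of $f_t$ on $[0,x_t]$. If $\theta_S$ is critical, then by \eqref{eq:local} it is a positive multiple of $-g_t$. Step~1 then gives $S=\{t,\dots,t\}$, so $\|\theta_S\|=G/\alpha>1$. These critical points have Hessian $\alpha I$ and are isolated. Hence the set $C_t$ of critical points outside $Z_t$ is closed. Choose a smooth $\omega_t:\R^n\to[-a,a]$ that equals $a$ on $Z_t$ and $-a$ on $C_t$. The task loss on $\R^{n+1}$ is
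\[
\cL_t(\theta,y)=f_t(\theta)+\tfrac12\omega_t(\theta)y^2 .
\]

Let $(\theta,y)$ be a local minimizer. Then $\omega_t(\theta)y=0$ and $\omega_t(\theta)\ge0$. If $y\ne0$, the positive semidefinite Hessian has the zero diagonal entry $\omega_t(\theta)$, so the mixed derivatives $y\nabla\omega_t(\theta)$ vanish. Thus $y\nabla\omega_t(\theta)=0$ in all cases, and stationarity gives $\nabla f_t(\theta)=0$. As $\omega_t(\theta)\ge0$, we get $\theta\in Z_t$ and then $y=0$. Conversely, $(x_t,0)$ is a strict local minimizer. It is therefore the unique one nearest to the origin, so $V=\R(e,0)$ and $\sigma^2=\Var x_t$.

On $\{y=0\}$ the Hessian of $\cL_t$ is $\operatorname{diag}(\nabla^2f_t,\omega_t)$. By \eqref{eq:local}, the origin is a strict local minimizer of the population loss. Likewise $(\theta_S,0)$ is a strict local minimizer of the training loss of the sample $S$, and we take it as $\ttr$. Now \eqref{eq:hess} gives (S1) and (S2). For the second choice of $H_t$, the Hessian in (S1) is also positive definite.

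\paragraph{Step 4: Computing the Gap.}
By \eqref{eq:local}, the training loss at $\ttr$ is $-\frac\alpha2\|\theta_S\|^2$. A fresh task lies outside $S$ with probability at least $1-K/N$, and $\E g_t=0$. So the expected downstream loss given $S$ is at least $\frac\gamma2(1-K/N)\|\theta_S\|^2$. Since $\E\|\theta_S\|^2=G^2/(\alpha^2K)$,
\[
K\cdot\Gap\ge\frac{G^2\big(\alpha+\gamma(1-K/N)\big)}{2\alpha^2}.
\]
Let $N\to\infty$, $\alpha\to a$ and $\beta,\gamma\to b$. The right side tends to $b\kappa(\kappa+1)/2$. Meanwhile $\sigma^2\to4\kappa/(\kappa+1)^2$ for the first choice, and $\sigma^2=1$ for the second. Hence $K\cdot\Gap/(b\sigma^2)$ approaches $(\kappa+1)^3/8$ and $\kappa(\kappa+1)/2$, respectively. \qed

\subsection{Proof of Theorem~\ref{thm:gradient}}\label{app:gradient}

Write $\theta=\ttr$, $x_k=\theta^*_{\cL_k}$ and $g_k=\nabla\cL_k(\theta)$. By uniqueness, $\theta$ is a symmetric function of the training tasks.

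\paragraph{Step 1: Force Balance on the Sample.}
Let $\bar x=\frac1K\sum_kx_k$ and $s^2=\frac1K\sum_k\|x_k-\bar x\|^2$, so that $\E s^2=\frac{K-1}K\sigma^2$. Averaging the Hessian over $[x_k,\theta]\subset\mathcal B$ gives $g_k=H_k(\theta-x_k)$ with $aI\preceq H_k\preceq bI$. Since $\sum_kg_k=0$, Lemma~\ref{lem:balance} applies to a uniformly random index $k$ and gives
\begin{equation}\label{eq:sample}
\frac1K\sum_k\|g_k\|^2\le b^2s^2,\qquad \|\theta-\bar x\|^2\le\frac\kappa4\,s^2 .
\end{equation}
In particular, $\theta$ and the $g_k$ are square-integrable. Taking the inner product of $\sum_kg_k=0$ with $g_1$ gives $\E\|g_1\|^2=(K-1)\Lambda$. Hence $0\le\Lambda\le b^2\sigma^2/K$, which is the second inequality in \eqref{eq:gradient}.

\paragraph{Step 2: Replacing One Task.}
Let $\theta'$ be the minimizer for the sample $(\LT,\cL_2,\dots,\cL_K)$. Let $\E_k$ denote integration over $\cL_k$ alone, and put
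\[
D_k=\theta-\E_k\theta,\qquad v=\E\|D_1\|^2,\qquad P=-\E\ip{g_1}{D_1}.
\]
Given $\cL_2,\dots,\cL_K$, the point $\theta'$ is a copy of $\theta$ that is independent of $\cL_1$. Therefore $\E\|\theta'-\theta\|^2=2v$ and $\E\ip{g_1}{\theta'-\theta}=P$. By exchangeability and smoothness,
\begin{equation}\label{eq:stab}
\Gap=\E[\cL_1(\theta')-\cL_1(\theta)]\le P+bv .
\end{equation}
The function $F=\sum_{k\ge2}\cL_k$ is $(K-1)a$-strongly convex on $\mathcal B$, with $\nabla F(\theta)=-g_1$ and $\nabla F(\theta')=-\nabla\LT(\theta')$. Thus
\[
(K-1)a\|\theta'-\theta\|^2\le\ip{g_1}{\theta'-\theta}+\ip{\nabla\LT(\theta')}{\theta-\theta'}.
\]
Exchanging $\cL_1$ and $\LT$ swaps the two terms on the right, so each has mean $P$. We obtain
\begin{equation}\label{eq:Plower}
(K-1)av\le P .
\end{equation}

\paragraph{Step 3: Using Stationarity Again.}
The operators $I-\E_k$ are commuting orthogonal projections on $L^2$. Hence $\E\ip{D_j}{D_k}=\E\|(I-\E_j)(I-\E_k)\theta\|^2\ge0$, and $\bar D=\frac1K\sum_kD_k$ satisfies $\E\|\bar D\|^2\ge v/K$. By symmetry, the identity $\sum_kg_k=0$ and Cauchy--Schwarz,
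\[
P=-\frac1K\sum_k\E\ip{g_k}{D_k-\bar D}\le\sqrt{(K-1)\Lambda}\,\sqrt{v-\E\|\bar D\|^2}\le(K-1)\sqrt{\frac{\Lambda v}K}.
\]
With \eqref{eq:Plower}, this gives $v\le\Lambda/(Ka^2)$ and then $P\le(K-1)\Lambda/(Ka)$. Substituting into \eqref{eq:stab} yields $\Gap\le(K-1+\kappa)\Lambda/(Ka)$. \qed

\subsection{Proof of Theorem~\ref{thm:basin}}\label{app:basin}

\subsubsection{The Upper Bounds}

The upper bound in \eqref{eq:many} is Theorem~\ref{thm:gradient}. For the other one, subtract $\cL(\tL)$ from each task. This leaves the gap unchanged and makes all losses nonnegative on $\mathcal B$. Smoothness and independence then give
\[
\Gap\le\E\LT(\ttr)\le\tfrac b2\big(\sigma^2+\E\|\ttr-\mu\|^2\big).
\]
The mean of the $K$ training minimizers has variance $\sigma^2/K$. By \eqref{eq:sample} and the triangle inequality in $L^2$,
\[
\frac{\E\|\ttr-\mu\|^2}{\sigma^2}\le\Big(\frac1{\sqrt K}+\sqrt{\frac{\kappa(K-1)}{4K}}\Big)^2\le\frac12+\frac{\sqrt\kappa}2+\frac{\kappa(K-1)}{4K}.
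\]
This proves the upper bound in \eqref{eq:few} for all $K\ge2$ and $\kappa\ge1$. Together, the two bounds give $\Gamma\le\min\{\kappa/K+\kappa^2/K^2,\ 9\kappa/8\}\le\frac98\Phi$.

\subsubsection{A Reduction and the Lower Bound for Many Sources}\label{app:reduction}

All our examples draw $i$ uniformly from $[N]$ and use
\[
\cL^{(i)}(\theta)=\tfrac12(\theta-x_i)^\top H_i(\theta-x_i),\qquad aI\preceq H_i\preceq bI,
\]
with orthonormal $x_1,\dots,x_N$. Then $\sigma^2=1-1/N$, all losses are nonnegative, and $\Ltr(\ttr)\le\Ltr(0)\le b/2$. Suppose that $\LT(\ttr)-\Ltr(\ttr)\ge W$ whenever the $K+1$ sampled indices are distinct, where $W$ does not depend on $N$. Otherwise this difference is at least $-b/2$, and repeated indices have vanishing probability as $N\to\infty$. Hence
\begin{equation}\label{eq:reduce}
\Gamma(\kappa,K)\ge W/b .
\end{equation}

First take $H_i=aI+(b-a)x_ix_i^\top$. For a set $S$ of $K$ distinct indices, the minimizer is $h\sum_{i\in S}x_i$ with $h=b/(b+(K-1)a)=\kappa/(K+\kappa-1)$. The training loss is $\frac b2(1-h)^2+\frac a2(K-1)h^2$, and an unseen task has loss $\frac b2+\frac a2Kh^2$. The difference is $bh-\frac{b-a}2h^2$, which proves the lower bound in \eqref{eq:many}.

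\subsubsection{The Ladder}

\begin{lemma}[Ladder of Quadratic Tasks]\label{lem:ladder}
Let $2\le\ell\le K$ be integers and $\kappa>1$. Suppose that $\tau:=\sqrt{K\ell/(\kappa-1)}\le1/26$. Then $\Gamma(\kappa,K)\ge(\ell-2)^2/20$. If $\ell=K$, then also
\[
\Gamma(\kappa,K)\ge\frac{(K-1)(\kappa-1)}{8K}(1-13\tau).
\]
\end{lemma}

\begin{proof}
Scale the losses so that $a=\eps:=1/(\kappa-1)$ and $b=1+\eps$. Thus $\tau^2=K\ell\eps$. We first choose the trained parameter, and then choose Hessians that make it stationary.

\medskip\noindent\textbf{Step 1: Scalar Parameters.}
Put $J=\frac{K-1}{4K}\ge\frac18$ and $c_1=\frac{K+1}{2K}$, so that
\begin{equation}\label{eq:c1}
c_1(1-c_1)=J+\frac JK,\qquad \frac{(1-c_1)^2}{K-1}=\frac JK .
\end{equation}
Define
\[
r_1=\frac1K,\qquad r_m=\sqrt{\frac{K\eps}{\min\{m,K-m\}}}\quad(2\le m<\ell),\qquad r_\ell=\sqrt{\frac{K\eps}{\ell}}=\frac\tau\ell .
\]
A sum of $j^{-1/2}$ over at most $\ell$ distinct positive integers $j$ is at most $2\sqrt\ell$. Hence
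\begin{equation}\label{eq:rsum}
\sum_{m=2}^{\ell}r_m\le4\tau .
\end{equation}
Starting from $p_1=c_1(1-c_1)-(K-1)\eps c_1^2$, define
\begin{gather*}
\delta_m=J(r_m+r_{m+1}),\qquad q_m=p_m-\delta_m\qquad(1\le m<\ell),\\
p_m=q_{m-1}-Jr_m\qquad(2\le m<\ell).
\end{gather*}
The sequence $p_1,q_1,p_2,\dots,q_{\ell-1}$ is decreasing, and $q_1\le J$ by \eqref{eq:c1}. Also $(K-1)\eps c_1^2\le4K\eps J\le2\tau^2J\le\tau J$. So \eqref{eq:c1} and \eqref{eq:rsum} give
\begin{equation}\label{eq:flux}
q_{\ell-1}=J-(K-1)\eps c_1^2-J\Big(3\sum_{m=2}^{\ell-1}r_m+r_\ell\Big)\ge J(1-13\tau)\ge\frac J2 .
\end{equation}
Finally put $p_\ell=0$ and
\[
y_1=Kc_1^2,\qquad y_m=Jr_m/\eps\quad(2\le m<\ell),\qquad y_\ell=q_{\ell-1}/\eps .
\]
The number $y_m$ will be the squared norm of level $m$ of the trained parameter. By construction,
\begin{equation}\label{eq:conserve}
\eps y_m+p_m-q_{m-1}=0\qquad(2\le m\le\ell).
\end{equation}

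\medskip\noindent\textbf{Step 2: The Ties.}
Let $c_m=\big(y_m/\binom Km\big)^{1/2}$ for $1\le m\le\ell$, which agrees with the value of $c_1$ above. Let $n_m=\binom{K-1}m$. Then
\begin{equation}\label{eq:binom}
n_mc_m^2=\frac{K-m}K\,y_m,\qquad n_{m-1}c_m^2=\frac mK\,y_m .
\end{equation}
For $1\le m<\ell$, define a vector in $\R^2$ and a $2\times2$ matrix by
\[
u_m=\frac1{\sqrt{n_m}}\Big(\frac{p_m}{c_m},\,-\frac{q_m}{c_{m+1}}\Big)^{\!\top},\qquad Q_m=\frac{u_mu_m^\top}{\delta_m}.
\]
Since $p_m-q_m=\delta_m$,
\begin{equation}\label{eq:action}
Q_m\begin{pmatrix}c_m\\c_{m+1}\end{pmatrix}=\frac1{n_m}\begin{pmatrix}p_m/c_m\\-q_m/c_{m+1}\end{pmatrix}.
\end{equation}
We claim that $0\preceq Q_m\preceq I$, that is, $\|u_m\|^2\le\delta_m$. By \eqref{eq:binom},
\[
\|u_m\|^2=\frac{Kp_m^2}{(K-m)y_m}+\frac{Kq_m^2}{(m+1)y_{m+1}}.
\]
It suffices to bound the first term by $Jr_m$ and the second by $Jr_{m+1}$.
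\begin{itemize}
\item For $m=1$, the first term is at most $(1-c_1)^2/(K-1)=Jr_1$, because $0<p_1\le c_1(1-c_1)$.
\item For $2\le j<\ell$ we have $0<p_j,q_{j-1}\le J$. So each term with $y_j$ in its denominator is at most $KJ^2/(\min\{j,K-j\}\,y_j)=Jr_j$.
\item For $m=\ell-1$, the second term equals $K\eps q_{\ell-1}/\ell\le Jr_\ell^2\le Jr_\ell$.
\end{itemize}
These cases cover all the terms, which proves the claim.

\medskip\noindent\textbf{Step 3: The Tasks.}
Take an orthonormal basis $e_A$ indexed by the sets $A\subset[N]$ with $1\le|A|\le\ell$, and let $x_i=e_{\{i\}}$. The matrix $H_i$ is block diagonal, with the following blocks:
\begin{itemize}
\item the scalar $1$ on $e_{\{i\}}$;
\item the matrix $\eps I+Q_m$ on each ordered pair $(e_B,e_{B\cup\{i\}})$ with $i\notin B$ and $1\le|B|=m<\ell$;
\item a scalar on each $e_B$ with $i\notin B$ and $|B|=\ell$, equal to $\eps$ if $\ell<K$ and to $1+\eps$ if $\ell=K$.
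\end{itemize}
Every basis vector lies in exactly one block. By Step~2, $\eps I\preceq H_i\preceq(1+\eps)I$.

\medskip\noindent\textbf{Step 4: The Pretraining Minimizer.}
For a set $S$ of $K$ distinct indices, we claim that the minimizer is
\[
\theta_S=\sum_{A\subset S,\ 1\le|A|\le\ell}c_{|A|}\,e_A .
\]
We check that each coordinate $A$ of $\sum_{i\in S}H_i(\theta_S-x_i)$ vanishes.

If $A\not\subset S$, then for each $i\in S$ the vector $\theta_S-x_i$ vanishes on the whole block that contains $e_A$.

If $A=\{i\}\subset S$, task $i$ contributes $c_1-1$. By \eqref{eq:action}, each of the other $K-1=n_1$ tasks contributes $\eps c_1+p_1/(n_1c_1)$. The total is $c_1-1+(K-1)\eps c_1+p_1/c_1$, which is zero by the definition of $p_1$.

If $A\subset S$ and $|A|=m\ge2$, each of the $m$ tasks in $A$ contributes $\eps c_m-q_{m-1}/(n_{m-1}c_m)$. Each of the $K-m$ tasks in $S\setminus A$ contributes $\eps c_m+p_m/(n_mc_m)$. This includes the case $m=\ell<K$, where $p_\ell=0$, and there are no such tasks when $m=\ell=K$. By \eqref{eq:binom} and \eqref{eq:conserve}, the total is
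\[
\frac{Kc_m}{y_m}\,(\eps y_m+p_m-q_{m-1})=0 .
\]
The training loss is strictly convex, so the claim follows. In particular, $\Ltr(\theta_S)\le\Ltr(0)=\frac12$.

\medskip\noindent\textbf{Step 5: The Downstream Loss.}
Let $j\notin S$. The block $e_{\{j\}}$ contributes $\frac12$ to $\cL^{(j)}(\theta_S)$. On a pair $(e_B,e_{B\cup\{j\}})$ with $B\subset S$ and $|B|=m<\ell$, the vector $\theta_S-x_j$ equals $(c_m,0)$. These $\binom Km\ge n_m$ pairs contribute at least
\[
\frac12\binom Km c_m^2\,(Q_m)_{11}=\frac12\binom Km\frac{p_m^2}{n_m\delta_m}\ge\frac{p_m^2}{2\delta_m}.
\]
If $\ell=K$, the block $e_S$ contributes a further $\frac12(1+\eps)y_K$. All other contributions are nonnegative. So \eqref{eq:reduce} applies with
\[
W=\sum_{m=2}^{\ell-1}\frac{p_m^2}{2\delta_m}+\mathbf 1_{\{\ell=K\}}\,\frac{(1+\eps)y_K}2 .
\]
By \eqref{eq:flux} we have $p_m\ge J/2$ for $m<\ell$, and by \eqref{eq:rsum} we have $\sum_{m=2}^{\ell-1}\delta_m\le8\tau J$. Cauchy--Schwarz gives
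\[
\sum_{m=2}^{\ell-1}\frac{p_m^2}{2\delta_m}\ge\frac{J^2}8\cdot\frac{(\ell-2)^2}{8\tau J}\ge\frac{26}{512}(\ell-2)^2\ge\frac{1+\eps}{20}(\ell-2)^2,
\]
where the last step uses $\eps\le\tau^2/4<10^{-3}$. This is the first assertion. For $\ell=K$, \eqref{eq:flux} gives $W/b\ge y_K/2\ge J(1-13\tau)/(2\eps)$, which is the second.
\end{proof}

\subsubsection{Proof Conclusion}

Lemma~\ref{lem:ladder} with $\ell=K$ is the lower bound in \eqref{eq:few}. It remains to prove the lower bound in \eqref{eq:law}. Put $t=(\kappa-1)/(676K)$.

If $t<6$, then $\kappa/K<4057$. By \eqref{eq:many}, $\Gamma\ge h/2\ge\frac{\kappa/K}{2(1+\kappa/K)}$, while $\Phi\le\frac\kappa K(1+\frac\kappa K)$. Hence $\Gamma\ge\Phi/(2\cdot4058^2)$.

If $t\ge6$, then $\kappa\ge K$, so $\Phi\le2\min\{\kappa,\kappa^2/K^2\}$ and $\kappa-1\ge\kappa/2$. There are two cases.
\begin{itemize}
\item If $t\ge K$, Lemma~\ref{lem:ladder} applies with $\ell=K$ and gives $\Gamma\ge(\kappa-1)/32\ge\Phi/128$.
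\item If $t<K$, it applies with $\ell=\lfloor t\rfloor$. Since $\ell-2\ge t/2$, it gives $\Gamma\ge t^2/80\ge\Phi/(640\cdot676^2)$.
\end{itemize}
Thus \eqref{eq:law} holds with $c_0=1/(640\cdot676^2)$. \qed

\end{document}
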